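# On basis pursuit with sparse Gaussian projection matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we ask when Basis Pursuit works, on noiseless samples, for a random $m\times n$ projection matrix with $d$ Gaussian non-zeros per column. For fixed $d$, such a matrix has arbitrarily short columns and no Restricted Isometry Property. We show that, for fixed $d\ge 8$ and $n/m\to\rho$, the answer is governed by an explicit number $\rho_d\sim\sqrt2\,d^{-3}(\pi d/2e)^{d/2}$. If $\rho<\rho_d$, then with high probability Basis Pursuit recovers all signals with up to $cn$ non-zeros, for some $c>0$. If $\rho$ exceeds $\rho_d$ by a large absolute constant factor, it fails even on some signals with one non-zero. For large $\rho$, this determines the critical column weight, about $2\log\rho/\log\log\rho$, up to one undecided value. We prove that for $\rho\ge(Cd)^{d/2}$, no rescaling of the columns gives recovery of all 2-sparse signals. Finally, for every $k$, we show that $O(\log(en/k))$ non-zeros per column and $O(k\log(en/k))$ samples recover all $k$-sparse signals with probability $1-e^{-\Omega(d)}$.**

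Keywords: Compressed sensing, Basis Pursuit, sparse random matrices, null space property

## I. INTRODUCTION

In Compressed Sensing, a sparse signal $x\in\mathbb R^n$ is to be found from samples $y=Px\in\mathbb R^m$. The standard convex decoder is Basis Pursuit (BP) [2]:
$$\arg\min_{\hat x}\|\hat x\|_1\quad\text{s.t.}\quad P\hat x=y. \tag{1}$$
Combinatorial decoders instead search for samples that involve a single non-zero of $x$. Adjacency matrices of expander graphs serve both kinds of decoder [3].

Moghadam and Radha [1] proposed replacing the ones of such a matrix by Gaussian numbers. They gave a combinatorial decoder for these matrices, based on alignment, and interpreted combinatorial decoding as a recursive $\ell_1$ minimization. They also concluded that BP can be used, on the grounds that the matrix has the Restricted Isometry Property (RIP) for linear sparsity and bounded column weight $d$. That property does not hold. For fixed $d$, the shortest column has norm of order $n^{-1/d}$, so every form of RIP fails already on 1-sparse vectors. This leaves a natural question: *does BP work for these matrices anyway, and how many non-zeros per column does it need?*

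Earlier results do not decide this. The expander analyses in [3][4][5] concern entries of equal magnitude, and the real weights in [6] are designed for non-negative signals. For sparsified Gaussian matrices, [7] treats a fixed signal and a growing number of non-zeros per column. For Bernoulli matrices, [8] proves uniform recovery with $\Omega(\log n)$ non-zeros per column, which is necessary in that model because of empty columns.

We show that, for fixed $d$ and $n/m\to\rho$, the answer is governed by
$$\rho_d=\frac{d-2}{d(d-1)^3}\,\Lambda_d,\qquad \Lambda_d=\pi^{(d-1)/2}\,\Gamma\!\Big(\frac{d+1}{2}\Big). \tag{2}$$
For $d\ge8$ and $\rho<\rho_d$, BP recovers all signals up to a linear sparsity level, despite the short columns. For $\rho>C_0\rho_d$, with $C_0$ an absolute constant, it fails on some 1-sparse signals. Neither binary matrices with $d\ge7$ nor the alignment decoder with $d\ge5$ has such a limit on $\rho$.

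The positive results use a dual witness of the kind introduced for linear programming decoding in [9][10]. The new point is to control it through high moments of products of weights along paths. The negative result is a weighted, dual relative of the tree vectors in [5].

Section II sets up the model and the witness. Section III proves the recovery guarantees, and Section IV proves the converse. Section V gives numerical values and compares BP with combinatorial decoding. Section VI concludes.

## II. A GENERAL FRAMEWORK FOR SPARSE GAUSSIAN PROJECTIONS

The columns $P_j$ of $P$ are independent. Each has independent $N(0,1)$ entries on a uniformly random set $\Omega_j\subseteq[m]$ of $d$ rows, and zeros elsewhere. The variance $1/d$ used in [1] has no effect on (1). We write $a_{rj}=|P_{rj}|$ and $\Omega_T=\bigcup_{j\in T}\Omega_j$. Except in Theorem 2, $d$ is fixed and $n/m\to\rho$, and "w.h.p." means with probability tending to one as $n\to\infty$.

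We say that $P$ has the null space property $\mathrm{NSP}(k,\gamma)$ if $\|v_S\|_1\le\gamma\|v_{S^c}\|_1$ for all $v\in\ker P$ and $|S|\le k$. For $\gamma<1$, every solution of (1) then satisfies [11, Ch. 4]
$$\|\hat x-x\|_1\le \frac{2(1+\gamma)}{1-\gamma}\min_{\|x'\|_0\le k}\|x-x'\|_1 .$$
In particular, all $k$-sparse signals are recovered exactly.

Let $G=|N(0,1)|$, and let $Z_j$ be a sum of $j$ independent copies of $G$. Write the vector of these copies as $uw$, where $u=Z_j$ and $w$ lies in the probability simplex. With $dw$ the uniform probability measure on the simplex, $(u,w)$ has law
$$(2/\pi)^{j/2}\,\frac{u^{j-1}}{(j-1)!}\,e^{-u^2\|w\|_2^2/2}\,du\,dw. \tag{3}$$
The duplication formula for $\Gamma$ gives
$$(2/\pi)^{(d-1)/2}\,\frac{\mathrm E\,G^{d-1}}{(d-1)!}=\frac1{\Lambda_d}. \tag{4}$$

Define the number of *collisions* in a set of columns by $\operatorname{col}(T)=d|T|-|\Omega_T|$. A row is *shared* in $T$ if it meets at least two columns of $T$. The numbers of shared rows of the columns of $T$ add up to at most $2\operatorname{col}(T)$.

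Suppose $|T|=t$ and $m\ge2d$, and expose the $dt$ positions one at a time. Each falls in an already used row with conditional probability at most $2dt/m$. A union bound gives
$$\Pr\big(\exists T:\ |T|=t,\ \operatorname{col}(T)\ge\beta t\big)\le\Big[\frac{en}{t}\Big(\frac{2ed^2t}{\beta m}\Big)^{\beta}\Big]^t. \tag{5}$$
For $\beta=1+\epsilon$ the bracket is $O((t/n)^\epsilon)$. Hence, for each $\epsilon>0$, there is $\kappa>0$ such that w.h.p.
$$\operatorname{col}(T)\le(1+\epsilon)|T|\quad\text{for all } |T|\le\kappa n. \tag{6}$$

Now take $S\subseteq T\subseteq[n]$ and an ordering of $T$. The *owner* $o(r)$ of a row $r\in\Omega_T$ is the first column of $T$ that meets it. The rows of $j\in T$ with another owner form the set $I_j$ of *inherited* rows, and their owners are the *parents* of $j$. Assume that $s_j=\sum_{r\in\Omega_j\setminus I_j}a_{rj}$ is positive for all $j\in T$. Following the ordering, define
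$$\lambda_i=\sum_{r\in\Omega_i\cap\Omega_T,\ o(r)\ne i}\tau_{o(r)}a_{ri}\quad(i\in[n]),\qquad \tau_j=\frac{\mathbf 1_{j\in S}+\lambda_j}{s_j}\quad(j\in T). \tag{7}$$

**Lemma 1.** *Every $v\in\ker P$ satisfies $\|v_S\|_1\le\sum_{i\notin T}\lambda_i|v_i|$.*

*Proof:* If $j$ owns $r$, then $a_{rj}|v_j|\le\sum_{i\ne j}a_{ri}|v_i|$. Multiplying by $\tau_j$ and summing over $r\in\Omega_T$ gives
$$\sum_{j\in T}\tau_js_j|v_j|\le\sum_{i\in[n]}\lambda_i|v_i|.$$
Substitute (7) and cancel the terms $\lambda_j|v_j|$ with $j\in T$. ■

We need an ordering in which second inherited rows are rare. It comes from the standard fact that a graph with barely more edges than vertices has leaves or long threads. A *chain* is a sequence of columns, each a parent of the next.

**Lemma 2.** *Let $L\ge1$ be an integer, and suppose $\operatorname{col}(T')\le(1+\frac1{15L})|T'|$ for all $T'\subseteq T$. Then $T$ can be ordered so that $|I_j|\le2$ for all $j$, and any two columns with $|I_j|=2$ on a chain are more than $L$ steps apart.*

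*Proof:* We fill the positions from the last to the first. If $T'$ is the set of unplaced columns, the next column placed inherits exactly its rows that are shared in $T'$. If some column has at most one shared row, place it.

Otherwise, let $H$ be the bipartite incidence graph between $T'$ and its shared rows. All degrees in $H$ are at least two. With $\epsilon=1/(15L)$,
$$\sum_{v}(\deg v-2)=2\big(\operatorname{col}(T')-|T'|\big)\le2\epsilon|T'|.$$
So there are at most $2\epsilon|T'|$ vertices of degree above two, and their degrees sum to at most $6\epsilon|T'|$. At most $(12L+2)\epsilon|T'|<|T'|$ vertices lie within distance $2L$ of them. Hence there is a column $j$ such that every vertex within distance $2L$ of $j$ has degree two.

Place $j$, which inherits two rows. Then place the other columns within distance $2L$ of $j$, in order of increasing distance. For each of them, its row in the direction of $j$ is no longer shared, so it inherits at most one row. On a chain through $j$, the $L$ preceding columns lie within distance $2L$ of $j$, so they are among these columns. Repeating the procedure proves the lemma. ■

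## III. NULL SPACE PROPERTY

**Theorem 1.** ***Fix $d\ge8$, $1\le\rho<\rho_d$ and $0<\gamma<1$, and let $n/m\to\rho$. There is $c=c(d,\rho,\gamma)>0$ such that $P$ has $\mathrm{NSP}(cn,\gamma)$ w.h.p.***

*Proof:* Put $p=d-3$ and fix $\rho'\in(\rho,\rho_d)$, so that $n/m\le\rho'$ for large $n$. Using $\|w\|_2^2\ge1/(d-1)$ in (3),
$$\mathrm E Z_{d-1}^{-p}\le\frac{(2/\pi)^{(d-1)/2}}{(d-2)!}\int_0^\infty u\,e^{-u^2/(2(d-1))}du=\frac{(2/\pi)^{(d-1)/2}(d-1)}{(d-2)!}.$$
Also $\mathrm EG^p=\mathrm EG^{d-1}/(d-2)$. By (2) and (4),
$$\theta_1:=\rho'd(d-1)\,\mathrm EG^p\,\mathrm EZ_{d-1}^{-p}\le\rho'/\rho_d<1.$$
By (3), the number $\theta_2:=\rho'd(d-1)(d-2)\,\mathrm EG^p\,\mathrm EZ_{d-2}^{-p}$ is finite. Choose an integer $L$ so large that
$$\eta:=\theta_1\big[4^p(1+L\theta_2/\theta_1)\big]^{1/L}<1.$$
Let $\delta=\gamma/(3dL)$, and let $\kappa$ be given by (6) for $\epsilon=1/(15L)$.

*Counting heavy routes.* A *route* of length $\ell\ge1$ consists of:

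- distinct columns $j_0,\dots,j_\ell$;
- sets $J_t\subseteq\Omega_{j_t}$ with $|J_t|\le2$ for $0\le t<\ell$, such that any two indices with $|J_t|=2$ differ by more than $L$;
- rows $r_t\in\Omega_{j_t}\cap(\Omega_{j_{t-1}}\setminus J_{t-1})$ for $1\le t\le\ell$, with $r_t\in J_t$ when $t<\ell$.

Its weight is
$$W=\prod_{t=1}^{\ell}\frac{a_{r_tj_t}}{\sum_{r\in\Omega_{j_{t-1}}\setminus J_{t-1}}a_{rj_{t-1}}}.$$
Call the route *heavy* if $W>\delta4^{-\ell/L}$, and let $N_\ell$ be the number of heavy routes of length $\ell$.

We bound the expectation of $\sum W^p$, over routes of length $\ell$, by exposing the columns in turn. An interior column $j_t$ can be chosen in at most $n$ ways, and it meets $r_t$ with probability $d/m$. If $|J_t|=1$, there are $d-1$ choices for $r_{t+1}$, and the column contributes at most $\theta_1$. If $|J_t|=2$, there are $(d-1)(d-2)$ choices for $J_t$ and $r_{t+1}$, and it contributes at most $\theta_2$. In both cases its two factors in $W$ are independent, because $r_t\in J_t$.

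The first column contributes $O(n)$, and the last contributes $O(1)$. Each block of $L$ consecutive indices contains at most one index with $|J_t|=2$. Markov's inequality therefore gives
$$\mathrm EN_\ell\le O(n)\,\delta^{-p}4^{p\ell/L}\,\theta_1^{\ell-1}(1+L\theta_2/\theta_1)^{\lceil\ell/L\rceil}=O(n\eta^\ell), \tag{8}$$
uniformly in $\ell$.

*Heavy routes from a small set reach few columns.* Consider a sum, over tuples of $u$ distinct columns with $u$ fixed, of a bounded function of those columns. Suppose that the function vanishes unless the columns are connected through common rows. Connectedness has probability $O(m^{1-u})$, so the sum has mean $O(n)$. Its variance is also $O(n)$, since disjoint tuples are independent and two overlapping connected tuples have a connected union. This applies to $N_\ell$ for each fixed $\ell$.

By (8), choose $\ell_0$ with $\sum_{\ell>\ell_0}\mathrm EN_\ell\le\kappa n/4$. For any fixed $\ell_1$, Chebyshev's inequality gives $\sum_{\ell_0<\ell\le\ell_1}N_\ell\le\kappa n/3$ w.h.p. By Markov's inequality, $\sum_{\ell>\ell_1}N_\ell$ exceeds $\kappa n/6$ with probability $O(\eta^{\ell_1})$. As $\ell_1$ is arbitrary, $\sum_{\ell>\ell_0}N_\ell\le\kappa n/2$ w.h.p.

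Let $M_j$ count all routes of length at most $\ell_0$ that start at $j$. Then $\sum_jM_j^2$ is a finite combination of sums of the above type, so it is at most $Kn$ w.h.p., for a constant $K$.

Assume these two events and (6). Given any $S$ with $|S|\le cn$, let $T$ consist of $S$ and the last columns of all heavy routes starting in $S$. By Cauchy–Schwarz,
$$|T|\le|S|+\sum_{j\in S}M_j+\frac{\kappa n}2\le\Big(c+\sqrt{cK}+\frac\kappa2\Big)n\le\kappa n$$
for a small enough $c$.

*The witness.* Order $T$ by Lemma 2, and take $i\notin T$. Unrolling (7) writes $\lambda_i$ as the sum of the weights of the routes with
$$j_0\in S,\qquad j_\ell=i,\qquad j_{t-1}=o(r_t),\qquad J_t=I_{j_t}.$$
None of these is heavy, since $i\notin T$.

Trace such a route backwards. There are at most $d$ choices for $r_\ell$. Each earlier row is forced, except at no more than $\lceil\ell/L\rceil$ steps with two choices. So there are at most $2d\,2^{\ell/L}$ such routes of length $\ell$, and
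$$\lambda_i\le2d\delta\sum_{\ell\ge1}2^{-\ell/L}\le3dL\delta=\gamma.$$
Lemma 1 completes the proof. ■

The constant $c$ in Theorem 1 is small. With somewhat larger $d$, the same witness gives the optimal order of samples. These are the parameters proposed in [1].

**Theorem 2.** ***There are absolute constants $C,c>0$ such that, if $1\le k\le n$, $d\ge C\log(en/k)$ and $m\ge Ckd$, then $P$ has $\mathrm{NSP}(k,1/2)$ with probability at least $1-e^{-cd}$.***

*Proof:* Let $\epsilon=10^{-5}$, $b=\lfloor\epsilon d\rfloor$ and $p=d/4$. For $C$ large, $\beta=\epsilon d/2$ and $t\le4k$, the bracket in (5) is at most $(en/k)e^{-\beta}\le e^{-\epsilon d/4}$. So, except with probability $2e^{-\epsilon d/4}$,
$$\operatorname{col}(T)<\epsilon d|T|/2\quad\text{for all }1\le|T|\le4k. \tag{9}$$

Let $\alpha_j$ be the sum of the $b$ largest magnitudes in column $j$, and $\sigma_j$ the sum of the other $d-b$. Since $\alpha_j\le\sqrt b\,\|P_j\|_2$, we have $\mathrm E\alpha_j^{2p}\le(2\epsilon d^2)^p$. By (3) and a union bound,
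$$\Pr(\sigma_j\le u)\le2^d\frac{u^{d-b}}{(d-b)!}\le(10u/d)^{d-b}.$$
Integrating this bound gives $\mathrm E\sigma_j^{-2p}\le3(10/d)^{2p}$.

To a sequence of distinct columns $j_0,\dots,j_\ell$ with $\ell\ge1$, in which consecutive columns share a row, assign the weight $W=\prod_{t=1}^\ell2\alpha_{j_t}/\sigma_{j_{t-1}}$. Independence of the columns, and Cauchy–Schwarz within each column, give
$$\mathrm EW^p\le\big[\sqrt3\,(20\sqrt{2\epsilon})^p\big]^\ell\le4^{-p\ell}.$$
Let $F$ be the set of last columns of the sequences with $W>1/2$. Two columns share a row with probability at most $d^2/m$, and the magnitudes are independent of the positions. Hence, for $C$ large,
$$\mathrm E|F|\le n\sum_{\ell\ge1}\big(2^{-p}nd^2/m\big)^\ell\le ke^{-d/10}.$$
So $|F|\le k$ except with probability $e^{-d/10}$.

Assume this and (9), and let $1\le|S|\le k$. As in [9], start from $T=S\cup F$ and repeatedly add a column having more than $\epsilon d$ rows in the current $\Omega_T$. The size of $T$ cannot double, since that would contradict (9). We end with $|T|\le4k$, and every column outside $T$ has at most $b$ rows in $\Omega_T$.

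By (9), every non-empty subset of $T$ has a column with at most $b$ shared rows. So $T$ can be ordered with $|I_j|\le b$ for all $j$. In (7) we then have $\tau_j\le(2/\sigma_j)\max(1,\lambda_j)$, and $\lambda_i$ is at most $\alpha_i$ times the largest $\tau_{o(r)}$ in its defining sum. Iterating, for $i\notin T$, either $\lambda_i=0$ or $\lambda_i$ is at most the weight of a sequence ending at $i$. Since $i\notin F$, we get $\lambda_i\le1/2$, and Lemma 1 applies. ■

## IV. CONDITIONS FOR THE FAILURE OF BASIS PURSUIT

The *head* of column $i$ is the row of its entry of largest magnitude, and the other $d-1$ rows form its *tail*. Write $a_i$ for the magnitude at the head and $h_i$ for the vector of magnitudes on the tail. A column with a large head imitates a standard basis vector. We first find a large set of rows in which every row has many such imitations.

**Lemma 3.** *Give each column a score $\xi_i\in[0,1]$, by a fixed function of the values of its non-zero entries. Suppose that $(n/m)\,\mathrm E\xi_i\ge\mu\ge17\log(6d)$. Then w.h.p. there is $R\subseteq[m]$ with $|R|\ge(1-\frac1{2d})m$ such that, for each $r\in R$, the columns with head $r$ and support in $R$ have total score at least $\mu/4$.*

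*Proof:* Start with $R=[m]$ and delete violating rows one by one. Suppose that $s=\lfloor m/2d\rfloor$ rows get deleted, and call this set $U$. Then the columns with head in $U$ and tail disjoint from $U$ have total score below $s\mu/4$.

For a fixed $U$, this total is a sum of independent $[0,1]$ variables. Its mean is at least $s\mu/2$, because a tail avoids $U$ with probability at least $1/2$. By Chernoff's bound, it falls below $s\mu/4$ with probability at most $e^{-s\mu/16}$. For large $m$ there are at most $(6d)^s$ sets $U$, and the lemma follows. ■

Our first negative result shows that normalizing the columns does not remove the obstruction.

**Theorem 3.** ***There is an absolute constant $C_1$ such that the following holds w.h.p. for fixed $d\ge3$ and $n/m\to\rho\ge(C_1d)^{d/2}$. For every invertible diagonal matrix $D$, even one depending on $P$, BP with the matrix $PD$ fails on some 2-sparse signal.***

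*Proof:* Call a column *dominant* if $a_i\ge\max(1,3\|h_i\|_1)$. This holds if one entry has magnitude at least $\sqrt d$ and the others at most $1/(3\sqrt d)$. So its probability is at least $(C'd)^{-d/2}$, with $C'$ absolute. For $C_1$ large, Lemma 3 gives a set $R$ in which every row is the head of at least two dominant columns supported in $R$.

BP with $PD$ is equivalent to minimizing a cost $\sum_i\nu_i|x_i|$ subject to $Px=y$, for some $\nu_i>0$. For each $r\in R$, choose the dominant column with head $r$ and support in $R$ that minimizes $\nu_i/a_i$. Let $\nu^*$ be the largest of these minima, attained at the row $r^*$.

After division by their head entries, the chosen columns form a matrix $I+J$ on $R$ with $\|J\|_{1\to1}\le1/3$. Hence
$$\text{every } y \text{ supported in } R \text{ has a preimage of cost at most } \tfrac32\nu^*\|y\|_1. \tag{10}$$
Take two dominant columns $i,j$ with head $r^*$ and support in $R$, and put $x=e_i/P_{r^*i}-e_j/P_{r^*j}$. Its cost is at least $2\nu^*$. The head entries cancel, so $\|Px\|_1\le2/3$. By (10), $Px$ has a preimage of cost at most $\nu^*$, and $x$ is not a minimizer. ■

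For $P$ itself, failure begins within a constant factor of the bound in Theorem 1. Call coordinate $j$ *lost* if $P_j=Px$ for some $x$ with $x_j=0$ and $\|x\|_1\le1/2$. A lost coordinate is zero in every solution of (1), for every $y$, because substituting $x$ for $e_j$ would lower the norm.

**Theorem 4.** ***There is an absolute constant $C_0$ such that, for fixed $d\ge3$ and $n/m\to\rho>C_0\rho_d$, w.h.p. at least $cn^{1/(d+1)}$ coordinates are lost, where $c=c(d,\rho)>0$. In particular, BP fails on some 1-sparse signals.***

*Proof:* Put $p=d+1$. We will choose $\rho_0=\rho_0(d)$, with $\rho_0/\rho_d$ bounded by an absolute constant, so that the matrix $P'$ of the first $n_0=\lceil\rho_0m\rceil$ columns has the following property w.h.p.

$(*)$ *There is $R$ with $|R|\ge(1-\frac1{2d})m$ such that every $y$ supported in $R$ equals $P'x$ for some $x$ with $\|x\|_1\le20p\,m^{1/p}\|y\|_1$.*

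This suffices. If $\rho>2\rho_0$, at least $n/3$ columns remain, and they are independent of $P'$. Each has support in $R$ with probability at least $1/2$. Independently, each has $\ell_1$ norm at most $(40p\,m^{1/p})^{-1}$ with probability $\Omega(m^{-d/p})$. By $(*)$, a column with both properties is lost. The number of these columns is binomial with mean $\Omega(n^{1/p})$.

For $d$ below any absolute constant $d_0$, take $\rho_0=(C_1d)^{d/2}$. Then (10) gives $(*)$ with all $\nu_i=1$, in which case $\nu^*\le1$. From now on $d\ge d_0$ is large, and only columns of $P'$ are considered.

*Steep columns.* Put $t_i=a_i/\|h_i\|_1$ and $w_i=h_i/\|h_i\|_1$. Call column $i$ *steep* if
$$a_i\ge1,\qquad \tfrac14\le t_i\le\tfrac12,\qquad \|w_i\|_2^2\le4/d.$$
For $d>64$, any entry that satisfies these conditions in the role of $a_i$ is automatically the largest. So we may compute with one designated entry and multiply by $d$.

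Under the uniform measure on the simplex, $\mathrm E\|w\|_2^2=2/d$, so the last condition holds on a set of measure at least $1/2$. When in addition $a_i^2\le2d$ and $\|h_i\|_1\le4a_i$, the exponential in (3) is at least $e^{-64}$. Thus
$$\mathrm E[t_i^p;\text{ steep}]\ge\frac{d\,e^{-64}}2\,\frac{(2/\pi)^{(d-1)/2}}{(d-2)!}\;\mathrm E\Big[G^{p}\int_{2G}^{4G}u^{-3}du;\ 1\le G^2\le2d\Big].$$
The integral equals $3/(32G^2)$. After weighting by $G^{d-1}$, the variable $G^2$ has the $\chi^2_d$ distribution, which gives $[1,2d]$ probability at least $1/3$. By (4), for an absolute $c_1>0$,
$$\mathrm E[t_i^p;\text{ steep}]\ge c_1d^2/\Lambda_d.$$
In the other direction, (3) and (4) give
$$\Pr(\text{steep})\le d\Pr(Z_{d-1}\le4G)\le d\,4^{d-1}/\Lambda_d.$$

Take $\rho_0=(128/c_1)\rho_d$. Since $1\le d^3\rho_d/\Lambda_d\le2$, for large $d$ we obtain
$$\frac{n_0}m\,\mathrm E[t_i^p;\text{ steep}]\ge\frac{128}d,\qquad \frac{n_0}m\Pr(\text{steep})\le\Delta:=4^d. \tag{11}$$
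Set $\epsilon=e^{-4}(\Delta d)^{-2}$. The following three events hold w.h.p.

(a) *There is $R$ with $|R|\ge(1-\frac1{2d})m$ such that, for each $r\in R$, the steep columns with head $r$ and support in $R$ satisfy $\sum t_i^p\ge32/d$.*

This is Lemma 3 with score $(2t_i)^p$ on steep columns, score zero on the others, and $\mu=128\cdot2^p/d$.

(b) *Join the head of each steep column to each row of its tail. In this multigraph, every set of $s\le\epsilon m$ rows spans at most $2s$ edges.*

Let $Y$ count the edges in a fixed set of $s$ rows, and put $\zeta=m/(s\Delta d)\ge1$. By independence of the columns and (11),
$$\mathrm E\zeta^Y\le\exp\Big(\Delta s\big[(1+\zeta s/m)^{d-1}-1\big]\Big)\le e^{2s}.$$
So some set of size $s$ spans $2s$ or more edges with probability at most $(e^3\Delta^2d^2s/m)^s$. The sum of these bounds over $1\le s\le\epsilon m$ tends to zero.

(c) *Every $z\in\mathbb R^m$ with $\|P'^{\mathsf T}z\|_\infty\le1$ has at most $\epsilon m$ entries of magnitude above 2.*

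If $z$ has more such entries, a random column lies in the half-space $\{v:\langle v,z\rangle>1\}$ with probability greater than $\epsilon\Pr(N(0,1)>1/2)>\epsilon/4$. We use the $\epsilon$-net theorem [12]. For a class of VC dimension at most $V$, the probability that $N\ge\max(V,8/\epsilon')$ independent samples all miss some member of measure above $\epsilon'$ is at most $2(2eN/V)^V2^{-\epsilon'N/2}$.

Here $V=m+1$, $N=n_0$ and $\epsilon'=\epsilon/4$, so the bound is
$$\exp\Big(m\big[\log(2e\rho_0)-\tfrac{\log2}{8}\,\epsilon\rho_0+o(1)\big]\Big).$$
It tends to zero for large $d$, because $\rho_0=d^{(1/2+o(1))d}$ while $\epsilon=e^{-O(d)}$.

*Bounding dual vectors.* Assume (a)–(c), and let $\|P'^{\mathsf T}z\|_\infty\le1$. Put $u_r=(|z_r|-2)_+$ for $r\in R$, and let $U$ be the support of $u$. By (c), $|U|\le\epsilon m$.

Let $i$ be steep, with head $r\in U$ and support in $R$. From $|\langle P_i,z\rangle|\le1$, $a_i\ge1$ and $1/t_i\le4$ we get
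$$u_r\le|z_r|\le9+\frac1{t_i}\sum_{r'\in\mathrm{tail}(i)\cap U}w_{ir'}u_{r'}.$$
Jensen's inequality gives $\big(\sum_{r'}w_{ir'}^{p/(p-1)}\big)^{p-1}\le\|w_i\|_2^2\le4/d$. Hence, by Hölder's inequality,
$$t_i^p\,(u_r-9)_+^p\le\frac4d\sum_{r'\in\mathrm{tail}(i)\cap U}u_{r'}^p. \tag{12}$$

By (b) and Hall's theorem, each edge inside $U$ can be assigned to one of its endpoints so that no row receives more than two edges. Among the columns for which (12) was proved, discard those having an edge assigned to their head.

Each $r\in U$ loses at most two columns. By (a), its remaining columns satisfy $\sum t_i^p\ge32/d-2^{1-p}\ge16/d$. Moreover, each row of $U$ lies in the tail of at most two remaining columns. Summing (12) over the remaining columns gives
$$\frac{16}d\sum_{r\in U}(u_r-9)_+^p\le\frac8d\sum_{r\in U}u_r^p.$$
Therefore $\|u\|_p\le9m^{1/p}+2^{-1/p}\|u\|_p$, and so $\|u\|_p\le18p\,m^{1/p}$. It follows that $|z_r|\le20p\,m^{1/p}$ for all $r\in R$.

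The vectors $z$ under consideration form the polar of the closed convex set $\{P'x:\|x\|_1\le1\}$. The bipolar theorem now gives $(*)$. ■

Stirling's formula gives $\rho_d\sim\sqrt2\,d^{-3}(\pi d/2e)^{d/2}$ and $\rho_{d+1}/\rho_d\sim\sqrt{\pi d/2}$. The second quantity eventually exceeds $C_0$, so Theorems 1 and 4 combine as follows.

**Corollary 1.** *Let $d^*(\rho)$ be the least $d\ge8$ with $\rho_d>\rho$. Then $d^*(\rho)\sim2\log\rho/\log\log\rho$ as $\rho\to\infty$. For every sufficiently large fixed $\rho$ and fixed $d$, w.h.p.:*

- *if $d\ge d^*(\rho)$, BP recovers all $cn$-sparse signals, for some $c=c(d,\rho)>0$;*
- *if $3\le d\le d^*(\rho)-2$, BP fails on some 1-sparse signals.*

## V. NUMERICAL VALUES AND COMPARISON WITH COMBINATORIAL DECODING

Formula (2) gives the following approximate values.

| $d$ | 8 | 9 | 10 | 12 | 16 |
|---|---|---|---|---|---|
| $\rho_d$ | 1.40 | 3.55 | 9.92 | 97.8 | $1.9\times10^4$ |

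Thus the sufficient condition of Theorem 1 applies at small column weights. We have not optimized $C_0$, and the value given by the proof is very large. The failure in Theorem 4 is not confined to worst-case supports. A uniformly random support of size $k\gg n^{d/(d+1)}$ contains a lost coordinate w.h.p.

The threshold is caused by the weights. If the non-zeros are replaced by ones, (6) shows that for $d\ge7$ and every $\rho$ the graph is an expander with loss below $1/6$. BP then recovers all signals up to a linear sparsity level [3], [11, Ch. 13].

The threshold is also absent for the alignment decoder of [1], by the usual argument for verification decoding [13]. This decoder looks for a column that is proportional to the residual, with non-zero ratio, on more than $d/2$ of its rows, and subtracts it. Let $d\ge5$, take $\epsilon=1/4$ in (6), and fix a $\kappa n$-sparse signal independently of $P$.

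Every non-empty subset of its support has a column with at most two shared rows. That column is isolated on at least $d-2>d/2$ rows, so the decoder cannot stall. An alignment on rows that meet another remaining support column would impose a non-trivial linear equation on one Gaussian entry, which has probability zero. Hence the signal is recovered w.h.p., for every $\rho$. When $\rho>C_0\rho_d$, the recursive $\ell_1$ minimization of [1] therefore succeeds at linear sparsity on the same matrices for which the global minimization (1) fails at sparsity one.

Our guarantees cover compressible signals but not noisy samples. For fixed $d$, the shortest column yields a 1-sparse signal of size about $n^{1/d}$ whose samples have unit norm. So no decoder has a worst-case noise sensitivity that is bounded in $n$.

## VI. CONCLUSION

Gaussian weights on a sparse graph do not provide RIP at bounded column weight, yet BP still works uniformly with such matrices when the aspect ratio is below $\rho_d$. For fixed $d$, this bound is sharp up to an absolute constant factor, beyond which even 1-sparse recovery fails. It remains open whether, for each $d$, there is a single critical ratio separating the two behaviors. It is also open how the threshold changes when each non-zero is replaced by a block of Gaussian entries, as in Algorithm 3 of [1].
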